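# On Balls That Are Both Credible Sets and Confidence Sets in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the normal sequence model with a Gaussian prior, the usual credible ball can have the wrong frequentist coverage at almost every parameter drawn from the prior. Can another ball, with any data-dependent center and radius, have the right posterior probability and also the right coverage almost everywhere? One answer is centered halfway between the Bayes estimate and the MLE, but its radius is infinite. For every Gaussian prior, a series test determines which finite radii are possible, up to a constant factor. If the prior variances decay like $i^{-\alpha}$, the threshold is $(\log\log n)^{1/(4\alpha)}$ times the Bayesian radius. If only coverage is required, the same power appears in the second-order term of the radius, and we find the best constant. We also characterize the priors for which the usual ball works almost everywhere. Exponentially decaying variances qualify, contrary to a conjecture of Freedman.

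## 1. Introduction

In a regular parametric model, a Bayesian and a frequentist with enough data can report the same 95% set. Cox (1993) and Freedman (1999) showed how this breaks down in infinite dimensions. Freedman's frequentist is accommodating, and ignores any set of parameters with prior probability 0. Even so, if the prior variances decay polynomially, the coverage of the credible ball around the posterior mean oscillates between 0 and 1 as the sample grows. That is a statement about one ball. The question here is whether the two statisticians can agree on some other ball, and how large it must be.

The known remedies alter the problem. One can use a prior rougher than the truth (Knapik, van der Vaart and van Zanten, 2011; Leahu, 2011), or let the prior depend on the sample size (Johnstone, 2010). One can multiply the radius by a constant, which pushes both probabilities to 1 (Szabó, van der Vaart and van Zanten, 2015). Or one can pass to weaker norms (Castillo and Nickl, 2013; Ray, 2017). Here the prior, the norm and the level all stay fixed, and the lower bounds apply to every choice of center and radius. The closest precedents in spirit are parametric: Severini (1993) and Sweeting (1999) perturb a credible region, for a given prior, to improve its coverage.

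The model and the prior are Freedman's.

(1) The data are $Y_i=\beta_i+\xi_i/\sqrt n$ for $i=1,2,\dots$, where $\beta\in\ell_2$ and the $\xi_i$ are independent N(0,1) variables.

(2) Under the prior $\Pi$, $\beta_i=\tau_i\zeta_i$, where the $\zeta_i$ are independent N(0,1) variables, independent of $\xi$. Here $\tau_1\ge\tau_2\ge\dots>0$ and $\sum\tau_i^2<\infty$.

Write $\approx$ if a ratio tends to 1, and $\asymp$ if it stays between positive constants. Some results also assume

(3) $\tau_i^2\approx A/i^\alpha$, where $A>0$ and $\alpha>1$.

Put
$$w_i=\frac{n\tau_i^2}{1+n\tau_i^2},\qquad g_i=w_i(1-w_i),\qquad c_n=\sum_i w_i,\qquad d_n=\sum_i w_i^2 .$$
We write $w_{ni}$ and $g_{ni}$ when $n$ needs to be shown. Both $c_n$ and $d_n$ increase to infinity; under (3), both are of order $n^{1/\alpha}$. The Bayes estimate is $\hat\beta_i=w_iY_i$. The standardized data and errors are
$$y_i=\sqrt{n(1-w_i)}\,Y_i=\sqrt{w_i}\,\zeta_i+\sqrt{1-w_i}\,\xi_i,$$
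$$u_i=\sqrt{n/w_i}\,(\beta_i-\hat\beta_i)=\sqrt{1-w_i}\,\zeta_i-\sqrt{w_i}\,\xi_i .$$
The map from $(\zeta_i,\xi_i)$ to $(y_i,u_i)$ is orthogonal, so the next proposition is just algebra.

**Proposition 1.** Assume (1–2). The $y_i$ and $u_i$ are independent N(0,1) variables. Moreover,

(a) if $\tilde\beta=\hat\beta+\Delta/\sqrt n$, then $n\|\beta-\tilde\beta\|^2=\sum_i(\sqrt{w_i}\,u_i-\Delta_i)^2$;

(b) $w_iu_i^2=g_i\zeta_i^2-2w_i\sqrt{g_i}\,\zeta_i\xi_i+w_i^2\xi_i^2$;

(c) $n(\beta_i-\hat\beta_i)(\beta_i-Y_i)=w_iu_i^2-\sqrt{g_i}\,y_iu_i=w_i\xi_i^2-\sqrt{g_i}\,\zeta_i\xi_i$.

Let $T_n=n\|\beta-\hat\beta\|^2$. Given $Y$, it has mean $c_n$ and variance $2d_n$. Given $\beta$, its mean is $c_n+W_n$, where
$$W_n=\sum_i g_i(\zeta_i^2-1)$$
is what Freedman calls the wobble.

Fix a level $\gamma\in(0,1)$, and let $z=\Phi^{-1}(\gamma)$, where $\Phi$ is the standard normal distribution function. Consider balls $B_n=\{\beta:\|\beta-\tilde\beta_n\|\le R_n\}$ whose center $\tilde\beta_n\in\ell_2$ and radius $R_n$ are measurable functions of $Y$. The *predictive law* is the marginal law of $Y$ under (1–2).

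- The balls are *valid* if $\liminf_n P_\beta\{\beta\in B_n\}\ge\gamma$ for $\Pi$-almost all $\beta$.
- They are *shared* if $P_\beta\{\beta\in B_n\}\to\gamma$ for $\Pi$-almost all $\beta$, and $\Pi(B_n\mid Y)\to\gamma$ in predictive probability.

The *Bayes ball* has center $\hat\beta$ and posterior probability $\gamma$. Its radius is $\approx\sqrt{c_n/n}$. Under (3), it is not valid.

The symmetry in Proposition 1(c) suggests where to look instead. Let
$$S_n=n\sum_i(\beta_i-\hat\beta_i)(\beta_i-Y_i).$$

**Theorem 1.** For both parties. Assume (1–2). The posterior law of $(S_n-c_n)/\sqrt{c_n+d_n}$ tends to N(0,1) in predictive probability. Its frequentist law tends to N(0,1) at every $\beta$ such that
$$\frac1k\sum_{i\le k}\zeta_i^2\to1,\qquad\text{where }\zeta_i=\beta_i/\tau_i, \tag{4}$$
and therefore at $\Pi$-almost every $\beta$.

Proof. By Proposition 1(c), $S_n$ has conditional mean $c_n$ given either $Y$ or $\beta$. The two conditional variances are $2d_n+\sum g_iy_i^2$ and $2d_n+\sum g_i\zeta_i^2$. The first is $c_n+d_n+o_P(c_n)$, by Chebyshev's inequality. The second is $c_n+d_n+o(c_n)$, by Lemma 2 in Section 2, applied to $w_i$ and $w_i^2$. Lemma 1 gives asymptotic normality. QED

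Remarks.

(i) On completing the square, $\{\beta:S_n\le\text{const.}\}$ is formally a ball with center $(\hat\beta+Y)/2$. Since $Y\notin\ell_2$, its radius is infinite.

(ii) Suppose $\tilde\beta_i=\hat\beta_i+t_i(Y_i-\hat\beta_i)$, with finitely many nonzero constants $t_i$. Center $n\|\beta-\tilde\beta\|^2$ at its posterior mean. The frequentist mean of the result is $\sum(1-2t_i)g_i(\zeta_i^2-1)$. Thus the Bayes estimate and the MLE wobble in opposite directions, and only the midpoint cancels the effect.

A ball of finite radius can afford this correction in only finitely many coordinates. The main result says when that is enough, and shows that no other device does better.

**Theorem 2.** For both parties. Assume (1–2). Let $J_n\ge c_n$ be a nondecreasing sequence of integers. The following are equivalent.

(a) There are shared balls with $R_n\le C\sqrt{J_n/n}$, for some constant $C$.

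(b) There is a positive integer $K$ such that, for every $\delta>0$,
$$\sum_{n=1,2,4,8,\dots}\exp\left(-\frac{\delta J_n}{n^2\sum_{i>KJ_n}\tau_i^4}\right)<\infty. \tag{5}$$

The proof is in Section 2. The restriction $J_n\ge c_n$ just says that the proposed radius is at least of the Bayesian order.

**Corollary 1.** Assume (1–3), and let
$$\rho_n=\sqrt{c_n/n}\;(\log\log n)^{1/(4\alpha)}.$$
No shared balls have $R_n=O(\rho_n)$. If $a_n\to\infty$, however slowly, there are shared balls with $R_n\le a_n\rho_n$ for all large $n$.

Proof. Let $a_n\ge1$ be nondecreasing, and take $J_n=\lceil na_n^2\rho_n^2\rceil$ for large $n$. At $n=2^k$, the coefficient of $-\delta$ in (5) is of order $J_n^{2\alpha}/n^2\asymp a_n^{4\alpha}\log k$, whatever $K$ may be. So (b) fails if $a_n$ is constant, and holds if $a_n\to\infty$. To remove the constant $C$ and the monotonicity assumption, pass to a more slowly growing sequence. QED

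Now suppose the frequentist works alone and wants only validity. Under (3), the iterated-logarithm bound on the wobble suggests enlarging $nR_n^2$ by about $\sqrt{\log\log n}$ posterior standard deviations. That is wasteful, because part of the wobble can be estimated. The next theorem gives the exact cost.

**Theorem 3.** For the frequentist. Assume (1–3). Fix $p$ with $1-\gamma<p<1$. Let $t=z+\Phi^{-1}(p)$, $\theta=1/(2\alpha)$, and $\kappa_0=\pi\theta/\sin(\pi\theta)$. Put
$$H_n=(An)^{1/\alpha}\left[\frac{2(2\alpha-1)\log\log n}{t^2}\right]^{\theta},\qquad \omega_n=t\sqrt{\frac{2\kappa_0H_n}{1-\theta}}. \tag{6}$$
For a sequence of balls, let $x_n$ be the $p$th quantile of $nR_n^2-c_n$ under the predictive law.

(a) For any valid balls and any $\delta>0$, the set $\{n:x_n\le(1-\delta)\omega_n\}$ has logarithmic density 0.

(b) There are valid balls, centered at $\hat\beta$, with $x_n\approx\omega_n$.

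The proof is in Section 3.

Remarks.

(i) The cost is of order $(\log\log n)^{1/(4\alpha)}$ posterior standard deviations. If $\tau_i^2=1/i^2$, the optimal $p$th quantile of $R_n^2$ exceeds $c_n/n$ by about $2.15\,t^{3/4}n^{-3/4}(\log\log n)^{1/8}$.

(ii) Theorem 2 depends on the shape of the set. Intersecting a slightly inflated Bayes ball with a credible slab for $\beta_1$ gives a set that both parties can use; compare Castillo and Nickl (2013). Theorem 3(a), however, constrains sets of any shape, since it applies to balls containing them.

Section 4 determines when the Bayes ball itself is shared.

## 2. Complements and details

Throughout, $\|\cdot\|$ is the $\ell_2$ norm, and $C$ is a constant that may change from line to line. The first three lemmas are standard. For Lemma 3(a), compare Laurent and Massart (2000).

**Lemma 1.** Let $Q=\sum_i[a_i(Z_i^2-1)+b_iZ_i]$, where the $Z_i$ are independent N(0,1) variables, and let $s^2=2\|a\|^2+\|b\|^2<\infty$. As $\|a\|_\infty/s\to0$, the distribution function of $Q/s$ tends uniformly to $\Phi$.

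Proof. For $2|r|\,\|a\|_\infty<1$,
$$\log Ee^{rQ}=\sum_i\left[-ra_i-\tfrac12\log(1-2ra_i)+\frac{r^2b_i^2}{2(1-2ra_i)}\right]. \tag{7}$$
For fixed $r$, therefore, $\log Ee^{rQ/s}=r^2/2+O(\|a\|_\infty/s)$. QED

**Lemma 2.** Assume (4), and fix $\delta>0$. There is a finite $C=C(\delta,\zeta)$ such that $|\sum a_i(\zeta_i^2-1)|\le\delta\sum a_i+C$ for all summable sequences with $1\ge a_1\ge a_2\ge\dots\ge0$.

Proof. Sum by parts, using $|\sum_{i\le k}(\zeta_i^2-1)|\le\delta k+C$. QED

For $b\in\ell_1$, write $V(b)=\sum b_i(\zeta_i^2-1)$.

**Lemma 3.** Let $a\in\ell_1$ be nonnegative and $v>0$. Each of the following variables exceeds $2\|a\|\sqrt v+2\|a\|_\infty v$ with $\Pi$-probability at most $2e^{-v}$:

(a) $|V(b)|$, provided $|b_i|\le a_i$;

(b) $\sup_{0\le x\le1}|V(b(x))-V(b(0))|$, provided the $b_i(x)$ are continuously differentiable with $|b_i'(x)|\le a_i$.

Proof. In case (a), (7) gives
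$$Ee^{r|V(b)|}\le2\exp\left(\frac{r^2\|a\|^2}{1-2r\|a\|_\infty}\right)\quad\text{for }0<2r\|a\|_\infty<1.$$
The variable in (b) is at most $\int_0^1|V(b'(x))|\,dx$, which obeys the same bound by Jensen's inequality. Use Markov's inequality with $r=\sqrt v/(\|a\|+2\|a\|_\infty\sqrt v)$. QED

**Lemma 4.** Let $I_k$ be nonempty sets of indices, $f_k=\sum_{i\in I_k}g_{2^k,i}^2$, and $s_k\ge\sqrt{d_{2^k}}$. Suppose $\sum_k\exp(-\delta s_k^2/f_k)<\infty$ for all $\delta>0$. Then, $\Pi$-almost surely,
$$\max_{2^k\le n\le2^{k+1}}\Big|\sum_{i\in I_k}g_{ni}(\zeta_i^2-1)\Big|=o(s_k).$$

Proof. Treat $n$ as real. Then $|\partial\log g_{ni}/\partial\log n|=|1-2w_{ni}|\le1$. With $n=2^{k+x}$ and $0\le x\le1$, it follows that $|\partial g_{ni}/\partial x|\le2g_{2^k,i}$. Let $g_k^*=\max_ig_{2^k,i}$ and
$$v_k=\min(\delta^2s_k^2/f_k,\ \delta s_k/g_k^*).$$
By Lemma 3, the maximum in question exceeds $12\delta s_k$ with probability at most $4e^{-v_k}$. In view of the Borel–Cantelli lemma, we need only show that $\exp(-\delta s_k/g_k^*)$ is summable.

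Now $d_n\ge iw_i^2\ge ig_i^2$, and $d_n\ge1$ for large $n$. Hence $s_k/g_{2^k,i}\ge\frac12(\sqrt i+1/g_{2^k,i})$ for large $k$. Apart from finitely many terms, the sum is at most
$$\sum_ie^{-\delta\sqrt i/2}\sum_k\exp\Big(-\frac{\delta}{2g_{2^k,i}}\Big)\le\frac2\delta\sum_ie^{-\delta\sqrt i/2}\sum_kg_{2^k,i}.$$
The last inner sum is at most 4, since $g_{ni}\le\min\{n\tau_i^2,1/(n\tau_i^2)\}$. QED

The lower bounds use perturbed priors. If $h$ is a nonnegative sequence with finite support, let $\Pi_h$ make the $\zeta_i$ independent N$(0,1+h_i)$ variables. The next lemma says that a procedure which works $\Pi$-almost everywhere cannot fail under too many such priors. Combining likelihood ratios from many scales is a familiar idea in adaptive testing (Spokoiny, 1996).

**Lemma 5.** Let $h^{(1)},h^{(2)},\dots$ have disjoint supports, and write $\Pi_k=\Pi_{h^{(k)}}$. Suppose $\sum_k\exp(-r\|h^{(k)}\|^2)=\infty$ for some $r>1/4$. If the measurable functions $\phi_k$ take values in $[0,1]$ and $\liminf\phi_k\ge\gamma$ $\Pi$-almost everywhere, then $\limsup\int\phi_k\,d\Pi_k\ge\gamma$.

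Proof. Fix a small $\delta>0$, and let $\ell_k=d\Pi_k/d\Pi$. Under $\Pi_k$, $\log\ell_k$ has mean $\frac12\sum_i[h_i^{(k)}-\log(1+h_i^{(k)})]\le\|h^{(k)}\|^2/4$ and variance $\|h^{(k)}\|^2/2$. By Chebyshev's inequality, $\Pi_k\{\ell_k>L_k\}\le\delta$, where $L_k=C\exp(r\|h^{(k)}\|^2)$ and $C$ depends only on $r$ and $\delta$. Let $\ell_k'=\ell_k1\{\ell_k\le L_k\}$. Under $\Pi$, these variables are independent, with mean at least $1-\delta$ and variance at most $L_k$.

Choose $k_0$ so that $G=\{\phi_k\ge\gamma-\delta\text{ for all }k\ge k_0\}$ has $\Pi(G)\ge1-\delta$. If $\Pi_k(G)\le1-3\delta$, then
$$\operatorname{cov}_\Pi(1_G,\ell_k')\le1-3\delta-(1-\delta)^2\le-\delta.$$
By Bessel's inequality, the sum of $\delta^2/L_k$ over such $k$ is at most 1. But $\sum1/L_k=\infty$. So $\Pi_k(G)>1-3\delta$ infinitely often, and then $\int\phi_k\,d\Pi_k\ge(\gamma-\delta)(1-3\delta)$. QED

**Lemma 6.** Suppose $\beta$ is drawn from $\Pi_h$, with $w$, $y$, $u$ and $\hat\beta$ defined as before. Let $q_i=w_ih_i$, and
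$$\sigma_i^2=\frac{1+h_i}{1+q_i},\qquad \nu_i=\frac{\sqrt{1-w_i}\,q_iy_i}{1+q_i},\qquad \mu=\sum_i\frac{(1-w_i)q_i}{1+q_i}.$$
The $y_i$ are independent N$(0,1+q_i)$ variables. Given $Y$, the $\sqrt{w_i}\,u_i$ are independent N$(\nu_i,w_i\sigma_i^2)$ variables. For any center $\tilde\beta=\hat\beta+\Delta(Y)/\sqrt n$, the conditional mean and variance of $n\|\beta-\tilde\beta\|^2$ are therefore
$$c_n+\mu+\|\Delta-\nu\|^2\quad\text{and}\quad 2\sum_iw_i^2\sigma_i^4+4\sum_iw_i\sigma_i^2(\Delta_i-\nu_i)^2. \tag{8}$$

Proof. The pairs $(y_i,u_i)$ are independent and Gaussian, with $\operatorname{var}y_i=1+q_i$ and covariance $\sqrt{g_i}\,h_i$. The covariance matrix has determinant $1+h_i$. Regress $u_i$ on $y_i$, and use Proposition 1(a). QED

**Proof of Theorem 2: (b) implies (a).** We may suppose $K\ge2$. For $2^k\le n<2^{k+1}$, put $H=KJ_{2^k}$. Then $c_n\le2c_{2^k}\le H$. The terms of (5) tend to 0, and $w_i\le n\tau_i^2$, so
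$$\sum_{i>H}w_i^2=o(H). \tag{9}$$
Take the center $\tilde\beta=\hat\beta+\Delta/\sqrt n$, where
$$\Delta_1=\sqrt H,\qquad \Delta_i=\tfrac12\sqrt{1-w_i}\,y_i\ \text{ for }2\le i\le H,\qquad \Delta_i=0\ \text{ for }i>H.$$
Coordinates 2 through $H$ are at the midpoint of Theorem 1. The displacement in the first coordinate adds variance on which both parties agree, and this will mask the remaining wobble. Let
$$X=n\|\beta-\tilde\beta\|^2-\|\Delta\|^2-c_n,\qquad s^2=4H+\sum_{i\le H}(w_i+w_i^2).$$

Given $Y$, the variable $X$ has mean 0 and variance $2d_n+4Hw_1+\sum_{i=2}^Hg_iy_i^2$. By (9), this is $s^2+o_P(H)$. Lemma 1 shows that the posterior law of $X/s$ tends to N(0,1) in probability.

For the frequentist, Proposition 1 gives
$$X=\sum_{i=2}^H\big[w_i(\xi_i^2-1)-\sqrt{g_i}\,\zeta_i\xi_i\big]+\big[w_1(u_1^2-1)-2\sqrt{Hw_1}\,u_1\big]+\sum_{i>H}w_i(u_i^2-1).$$
The following assertions hold under $P_\beta$, for almost all $\beta$. The middle term is $2\sqrt H\,\xi_1+o_P(\sqrt H)$, because $w_1\to1$. The last sum has mean $\sum_{i>H}g_i(\zeta_i^2-1)$, which is $o(\sqrt H)$ by (5) and Lemma 4. Its variance is at most $\sum_{i>H}w_i^2(2+4\zeta_i^2)$. This is $o(H)$, by (9) and Lemma 2 applied to $w_i^2$ and to $w_i^21\{i\le H\}$. Finally, the first sum plus $2\sqrt H\,\xi_1$ has mean 0 and variance $s^2+o(H)$, again by Lemma 2. So $X/s$ tends in law to N(0,1).

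The balls $\{X\le zs\}$ are therefore shared. They have $nR_n^2=\|\Delta\|^2+c_n+zs$. Since $y_i^2\le\zeta_i^2+\xi_i^2$, this lies between 0 and $4H$ with probability tending to 1, under the predictive law and under almost every $P_\beta$. Truncating $nR_n^2$ to that range affects neither limit, and $4H\le4KJ_n$. QED

**Proof of Theorem 2: (a) implies (b).** The idea is to raise the prior variances at coordinates where the change is hard to detect, but large enough in total to push posterior mass out of the ball.

*Step 1: a reduction.* Condition (b) is unchanged if $J_n$ is multiplied by a positive integer. So assume $nR_n^2\le J_n$. Fix $K=1024$. Group the powers of two, putting $n$ in group $j$ if $2^{j-1}<J_n\le2^j$. Each group is finite. For a nonempty group, let $n=n(j)$ be its largest member, and put
$$J=2^j,\qquad H=KJ,\qquad \Lambda_j=J\Big/\sum_{i>2H}w_{ni}^2 .$$
Since $\sum w_i\le J$, we have $w_i\le J/i$. In particular, $w_i\le1/K$ and $n\tau_i^2\le2w_i$ for $i>H$.

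It is enough to prove that $\sum_je^{-\delta\Lambda_j}<\infty$ for every $\delta>0$. Indeed, use $4K$ in (5). The term belonging to the member $n(j)/2^l$ of group $j$ is at most $\exp(-\delta4^l\Lambda_j/8)$. Once $\Lambda_j$ is large, the sum over $l\ge0$ is at most $2\exp(-\delta\Lambda_j/8)$.

Suppose, then, that $\sum_je^{-2\delta\Lambda_j}=\infty$ for some $\delta>0$. Discard the $j$ with $\Lambda_j>j$; the sum still diverges.

*Step 2: disjoint windows.* Let $I_j=\{i:H<i\le(2+\Lambda_j)H\}$. The sum of $w_i^2$ beyond this window is at most $J^2/[(2+\Lambda_j)H]\le J/(2\Lambda_j)$. Hence
$$\sum_{i\in I_j,\ i>2H}w_i^2\ge\frac J{2\Lambda_j}. \tag{10}$$

We select $j$'s whose windows are disjoint, with $\sum e^{-\delta\Lambda_j}=\infty$. If $\Lambda_j$ has a bounded subsequence, thin that subsequence. Otherwise, go through the $j$'s in order of increasing $\Lambda_j$, keeping each one whose window misses those already kept. A rejected $j'$ has a window meeting that of a kept $j$ with $\Lambda_j\le\Lambda_{j'}$. Then $2^{|j-j'|}\le2+\Lambda_{j'}$, so
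$$e^{-2\delta\Lambda_{j'}}\le e^{-\delta\Lambda_j}\exp[-\delta(2^{|j-j'|}-2)].$$
The right side sums over $j'$ to at most $Ce^{-\delta\Lambda_j}$. Thus the kept $j$'s have a divergent sum. From now on, $j\to\infty$ through these values.

*Step 3: the perturbation.* Let $a=\sqrt\delta$, $\bar w_i=\min(w_i,w_{2H})$, and $\Sigma=\sum_{i\in I_j}\bar w_i^2$. Then $\Sigma\ge Hw_{2H}^2$, and $\Sigma\ge J/(2\Lambda_j)$ by (10). Set $h_i=0$ off $I_j$, and on $I_j$ set
$$q_i=a\sqrt J\,\bar w_i^2/\Sigma,\qquad h_i=q_i/w_i\le a\sqrt J\,\bar w_i/\Sigma.$$
It follows that
$$\sum q_i=a\sqrt J,\qquad \|q\|_\infty\le a\sqrt J/H\to0,\qquad \|q\|^2\le a^2/K,$$
$$\|h\|^2\le2\delta\Lambda_j,\qquad \|h\|_\infty^2\le2\delta\Lambda_j/H\to0.$$
Lemma 5 applies with $r=1/2$, and gives
$$\limsup_j\int P_\beta\{\beta\in B_n\}\,\Pi_h(d\beta)\ge\gamma. \tag{11}$$

*Step 4: the contradiction.* Write the center of $B_n$ as $\hat\beta+\Delta/\sqrt n$, and let $s_0^2=2d_n+4\sum w_i\Delta_i^2$. Since $\Pi(B_n\mid Y)\to\gamma$, Lemma 1 forces
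$$nR_n^2=c_n+\|\Delta\|^2+(z+o_P(1))s_0. \tag{12}$$
Now $nR_n^2\le J$ and $s_0^2\le2J+4\|\Delta\|^2$. So, with predictive probability tending to 1,
$$\|\Delta\|^2\le2J\quad\text{and}\quad s_0\le4\sqrt J. \tag{13}$$
The likelihood ratio of the perturbed predictive law to the original one has second moment $\prod(1-q_i^2)^{-1/2}$, which is bounded. Hence (12) and (13) hold under the perturbed law too. We work under that law, and use Lemma 6.

The variable $\|\nu\|^2$ has mean at most $a^2/K$ and variance at most $2\sum q_i^4\to0$. Thus $\|\nu\|\le a/16$ with probability tending to 1. Also, $\mu\ge a\sqrt J/2$ for large $j$. By (13), the conditional mean in (8) exceeds $c_n+\|\Delta\|^2$ by at least
$$\mu-2\|\Delta\|\,\|\nu\|\ge a\sqrt J/4\ge as_0/16.$$
The conditional standard deviation is $(1+o_P(1))s_0$, because $\sigma_i\to1$ uniformly, $\|\nu\|$ is bounded in probability, and $s_0^2\ge2d_n\to\infty$. By (12) and Lemma 1,
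$$\Pi_h(B_n\mid Y)\le\Phi(z-a/16)+o_P(1).$$
The expectation of the left side is the integral in (11). Since $\Phi(z-a/16)<\gamma$, this is a contradiction. QED

## 3. The frequentist's radius

The upper bound in Theorem 3 sets the radius by estimating the loss, as in Li (1989), Beran and Dümbgen (1998), and Robins and van der Vaart (2006). Bias and variance are balanced as for one-sided bounds on a linear functional (Donoho, 1994; Armstrong and Kolesár, 2018). In those two papers, a smoothness class controls the bias. Here the law of the iterated logarithm does so, and Lemma 5 shows that nothing better is available.

Abbreviate $H=H_n$, $\omega=\omega_n$, $\lambda=\log\log n$, and $L=H/(An)^{1/\alpha}$. Then $L\to\infty$, so $d_n\le c_n=o(H)$. Let $\kappa(x)=1/(1+x^{2\alpha})$ and $\kappa_i=\kappa(i/H)$. Over $(0,\infty)$,
$$\int\kappa=\kappa_0,\qquad\int\kappa^2=(1-\theta)\kappa_0,\qquad\int x^{2\alpha}\kappa^2=\theta\kappa_0. \tag{14}$$
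By (3), uniformly in $n$,
$$n\tau_i^2\approx L^{-\alpha}(i/H)^{-\alpha}\quad\text{as }i\to\infty. \tag{15}$$

**Proof of Theorem 3(b).** Let
$$U=\sum_i(1-w_i)\kappa_i(y_i^2-1),\qquad s^2=2(1-\theta)\kappa_0H,$$
so that $ts=(1-\theta)\omega$. Center the ball at $\hat\beta$, and take $nR_n^2$ to be the positive part of
$$c_n+U+zs+\theta\omega.$$
Under the predictive law, $\operatorname{var}U=2\sum\kappa_i^2+O(c_n)\approx s^2$. By Lemma 1, $x_n\approx ts+\theta\omega=\omega$.

It remains to prove validity. Fix $\beta$ satisfying (4). Then $U$ has mean $\sum g_i\kappa_i(\zeta_i^2-1)$. By Lemma 2, its variance is $2\sum\kappa_i^2+O(c_n)\approx s^2$, and it is asymptotically normal by Lemma 1. Proposition 1(b) and Lemma 2 give $T_n=c_n+W_n+o_P(s)$. Put $b_i=g_i(1-\kappa_i)$, so that $W_n-E_\beta U=V(b)$. The coverage probability is
$$\Phi\Big(z+\frac{\theta\omega-V(b)}s\Big)+o(1).$$
We must show that $\limsup V(b)/\omega\le\theta$ almost surely.

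Since $g_i\le n\tau_i^2$, (14) and (15) give $\|b\|^2\le(1+o(1))L^{-2\alpha}\theta\kappa_0H$. Substituting (6),
$$2\|b\|\sqrt\lambda\le(1+o(1))\theta\omega,\qquad\text{while}\qquad\|b\|_\infty\lambda=o(\omega).$$
Treat $n$ as real. For large $n$,
$$\Big|\frac{\partial\log b_i}{\partial\log n}\Big|\le1+2\alpha\frac{\partial\log H}{\partial\log n}\le4.$$
Fix $\delta>0$, and let $n=e^{\delta(k+x)}$ with $0\le x\le1$. Then $|b_i'(x)|\le4\delta e^{4\delta}b_i(0)$. Apply both parts of Lemma 3 with $v=(1+\delta)\log(\delta k)$. The exceptional probabilities are summable in $k$, and $\omega_n$ is increasing, so almost surely
$$\limsup|V(b)|/\omega\le(1+4\delta e^{4\delta})\sqrt{1+\delta}\;\theta.$$
Let $\delta\to0$. QED

**Proof of Theorem 3(a).** Take $0<\delta<1$, and suppose $\mathcal N=\{n:x_n\le(1-\delta)\omega_n\}$ has positive upper logarithmic density. Let $D$ be a large constant. Define a perturbation supported on the window $H/D<i\le DH$ by
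$$q_i=(1-\delta/4)\frac{\omega\kappa_i}{\kappa_0H},\qquad h_i=q_i/w_i.$$
On this window, $w_i\approx n\tau_i^2$ uniformly, and $w_i$, $q_i$, $h_i$ all tend to 0 uniformly. By (6), (14) and (15), if $D$ is large enough, then for large $n$,
$$\mu\ge(1-\delta/2)\omega,\qquad\|h\|^2\le4(1-\delta/4)\lambda; \tag{16}$$
and $\|q\|/\sqrt2$ tends to a limit $t'$ with $0<t'<t$.

Let $F=\{nR_n^2>c_n+(1-\delta)\omega\}$. For $n\in\mathcal N$, its predictive probability is at most $1-p$. The most powerful test of the original predictive law against the perturbed one rejects for large values of $\sum q_iy_i^2/(1+q_i)$. By Lemma 1, this statistic is asymptotically normal under both laws. Its variances are $\approx2\|q\|^2$, and its means differ by $\approx\|q\|^2$. So the perturbed probability of $F$ is at most $\Phi(t'-\Phi^{-1}(p))+o(1)$.

Off $F$, write $x=\|\Delta-\nu\|^2$. Then (8), (16) and Chebyshev's inequality give
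$$\Pi_h(B_n\mid Y)\le\frac{8d_n+8x}{(\delta\omega/2+x)^2}.$$
This tends to 0 uniformly in $x\ge0$, because $d_n=o(\omega^2)$. Consequently,
$$\limsup_{n\in\mathcal N}\int P_\beta\{\beta\in B_n\}\,\Pi_h(d\beta)\le\Phi(t'-\Phi^{-1}(p))<\gamma. \tag{17}$$

Choose a large $n_1\in\mathcal N$, and let $n_{k+1}$ be the first element of $\mathcal N$ that is at least $D^{2\alpha}n_k$. The corresponding windows are disjoint. The sum of $1/n$ over the elements of $\mathcal N$ below $n_{k+1}$ is $O(k)$. By the density assumption, $\log n_k\le Ck$ for infinitely many $k$. Hence $\sum_k(\log n_k)^{-\eta}=\infty$ for every $\eta\in(0,1)$. In view of (16), Lemma 5 applies with $r$ slightly larger than $1/4$. That contradicts (17). QED

## 4. Faster decay

For $\tau_i^2=e^{-\alpha i}$, Freedman (1999, Theorem 6) proved that the frequentist and posterior laws of $T_n$ merge in $\Pi$-probability. In Remark (ii) after that theorem, he conjectured on the basis of preliminary calculations that merging fails almost everywhere. The next result settles the matter for all Gaussian priors.

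For integer $k$, let $M_k$ be the number of $i$ with $\tau_i^2\ge2^{-k}$. Let *block $k$* consist of the $m_k=M_k-M_{k-1}$ indices with $2^{-k}\le\tau_i^2<2^{1-k}$.

**Theorem 4.** Assume (1–2). The following are equivalent.

(a) $\sum_{k:\,m_k>0}\exp(-\delta M_k/m_k)<\infty$ for every $\delta>0$.

(b) For $\Pi$-almost all $\beta$, the frequentist law of $(T_n-c_n)/\sqrt{2d_n}$ tends to N(0,1).

(c) The Bayes balls are shared.

Proof. The posterior law of $(T_n-c_n)/\sqrt{2d_n}$ does not depend on the data, and tends to N(0,1) by Lemma 1. So the Bayes ball has a nonrandom radius, with $nR_n^2=c_n+(z+o(1))\sqrt{2d_n}$, and (b) implies (c). Note also that $d_{2^k}\ge M_k/4$.

*(a) implies (b).* Let $r_j=m_j/M_j$ for nonempty blocks. Then $r_j\to0$, so $M_j\le C2^{|j-k|}M_k$ for all $j$ and all large $k$. For $i$ in block $j$, $g_{2^k,i}\le2^{1-|j-k|}$. With $f_k=\sum_ig_{2^k,i}^2$, it follows that
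$$\frac{f_k}{d_{2^k}}\le C\sum_j2^{-|j-k|}r_j\le C\max_j\frac{r_j}{1+|j-k|}.$$
Apart from finitely many terms, therefore,
$$\sum_k\exp\Big(-\frac{\delta d_{2^k}}{f_k}\Big)\le\sum_j\sum_{l=-\infty}^\infty\exp\Big(-\frac{\delta(1+|l|)}{Cr_j}\Big).$$
The right side is finite by (a), since $r_j\le1$. Lemma 4 now gives $W_n=o(\sqrt{d_n})$ almost surely. Also $\sum_ig_{ni}^2=o(d_n)$, because $g_{ni}\le2g_{2^k,i}$ for $2^k\le n\le2^{k+1}$. By Proposition 1(b) and Lemma 2, the frequentist variance of $T_n$ is almost surely
$$2\sum w_i^4+4\sum(w_i^3-w_i^4)\zeta_i^2=2d_n-2\sum g_i^2+o(d_n)\approx2d_n.$$
Lemma 1 yields (b).

*(c) implies (a).* Fix $a>0$. Put $n=2^k$, and consider first the $k$ with $m_k\ge d_n^{3/4}$. Let $h_i=a\sqrt{d_n}/m_k$ on block $k$, and $h_i=0$ elsewhere. Then $\|h\|_\infty\to0$ and $\|h\|^2=a^2d_n/m_k$.

When $\beta$ is drawn from $\Pi_h$, the $u_i$ are independent N$(0,1+(1-w_i)h_i)$ variables. On block $k$, $g_i\ge2/9$. So $T_n$ has mean at least $c_n+2a\sqrt{d_n}/9$ and variance $\approx2d_n$. By Lemma 1, the average coverage of the Bayes ball under $\Pi_h$ is at most $\Phi(z-a/7)+o(1)$. Lemma 5 shows that $\exp(-a^2d_n/m_k)$ must be summable over these $k$.

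For the other nonempty blocks, $d_n/m_k\ge(M_k/4)^{1/4}$, and the $M_k$ are distinct integers. Altogether,
$$\sum_{k:\,m_k>0}\exp(-\delta d_{2^k}/m_k)<\infty\quad\text{for every }\delta>0. \tag{18}$$

It remains to show that $d_{2^k}=O(M_k)$. Let $G_k=\sum_{j>k}4^{k-j}m_j>0$. Then $G_k=4G_{k-1}-m_k$ and
$$d_{2^k}\le M_k+4G_k\le M_{k-1}+16G_{k-1}.$$
By (18), $m_k\le d_{2^k}/17$ for all $k\ge k_0$. Suppose $G_{k-1}\ge M_{k-1}$ for one such $k$. Then $m_k\le G_{k-1}$, so $G_k\ge3G_{k-1}\ge M_k$. By induction, $G_k$ grows at least as fast as a multiple of $3^k$. This is impossible, because $G_k\le2^k\sum\tau_i^2$. So $G_k<M_k$ and $d_{2^k}\le5M_k$ for large $k$, and (18) gives (a). QED

Remarks.

(i) If $\tau_i^2=e^{-\alpha i}$, then $m_k$ is bounded and $M_k\asymp k$. So merging does hold almost everywhere. Freedman's heuristic rests on occasional values of $\zeta_i^2$ of order $\log i$. But the relevant $i$ are of order $\log n$, so these values are only of order $\log\log n$, which is negligible next to $\sqrt{d_n}\asymp\sqrt{\log n}$.

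(ii) The gap he anticipated does occur, much closer to polynomial decay. Suppose $\tau_i^2=i^{-(\log\log i)^a}$ for large $i$, where $a>0$. Then $m_k/M_k\asymp(\log k)^{-a}$. The estimates above give $\operatorname{var}_\Pi W_n=o(d_n)$, so the two laws merge in $\Pi$-probability for every $a$. They merge almost everywhere if and only if $a>1$.
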